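# DepthSplit: A square-root law for the depth of norm-constrained ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product $\Lambda$ of the spectral norms of the weight matrices is the standard certificate for the Lipschitz constant of a neural network. We ask how much sequential computation a ReLU network can perform when $\Lambda$ is moderate. Using operator splitting, we show that every ReLU network of depth $T$ is approximated within $\varepsilon$ on the unit ball by a polynomially larger one of depth $O(\sqrt{T\log(T\Lambda/\varepsilon)})$. Conversely, we simulate any Boolean circuit of depth $D$, with $\Lambda$ close to one and in quasi-polynomial size, by an absolute-value network of depth $\widetilde O(D)$ and by a ReLU network of depth $\widetilde O(D^2)$. At this size, the depth of a norm-constrained ReLU network is therefore the square of circuit depth, up to logarithmic factors. Finally, we prove that the exponents $1/2$ and $2$ can be improved if and only if all Boolean circuits can be parallelized by an arbitrary polynomial factor in quasi-polynomial size.

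## 1 Introduction

Networks whose layers have controlled spectral norms arise in generalization bounds [2], in generative modeling [15] and in certified robustness [1]. In each case the relevant quantity is the *norm product*

$$\Lambda=\prod_t\|W_t\|,$$

where the $W_t$ are the weight matrices. Two basic questions about such networks concern their depth.

The first is how much of the depth is needed. Telgarsky [25] constructed deep networks that no substantially shallower network of moderate size can approximate, but his examples have exponentially large Lipschitz constants. Vardi et al. [26, 27] studied the role of depth for tamer functions, and showed that separations beyond small constant depths face barriers from circuit complexity. On the positive side, Golowich et al. [8] approximated a deep network with a bounded product of Schatten $p$-norms by a shallow network followed by a univariate function. Their bound is vacuous for the spectral norm, $p=\infty$. Layer-parallel iterations [5, 12, 24] are fast for strongly contracting layers [9], but their worst-case guarantee is $T$ iterations [10]. We know of no published result that approximates every ReLU network of depth $T$ with $\Lambda=1$ in polynomial size and depth $o(T)$.

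The second question is what ReLU costs under a norm constraint. Anil et al. [1] proved that a norm-constrained ReLU network whose gradient has unit norm almost everywhere is affine. They proposed the MaxMin activation as a remedy, which is equivalent to the absolute value. Later work gave further obstructions to exact representation [18], universality theorems [16] and approximation rates [11]. These results do not determine how much deeper a ReLU network must be in order to match a MaxMin network.

We show that one law answers both questions: *under a norm constraint, $T$ layers of ReLUs are worth about $\sqrt T$ layers of absolute values, or of Boolean gates.* One direction is a procedure, DepthSplit, that converts a ReLU network of depth $T$ into one of depth $K$, with error decaying as $\exp(-K^2/2T)$. The other is a simulation of circuits that nearly preserves depth and hardly increases the norm product. Both directions are unconditional. That the exponents cannot be improved requires a complexity assumption, and we prove that this assumption is necessary as well as sufficient.

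DepthSplit is an instance of Peaceman–Rachford splitting [13, 21], whose square-root dependence on conditioning is well known [6]. This splitting has been used to evaluate equilibrium networks [22, 29], and its absolute-value form is the modulus method for complementarity problems [3]. We control its rounding errors by the perturbed-contraction argument of Pathak and Wainwright [20]. The Gaussian error bound is a nonlinear counterpart of the approximation of $x^T$ by polynomials of degree about $\sqrt T$ [19]. The converse uses nearly orthogonal fingerprints [4], and it processes multilinear extensions one variable at a time, as in sum-check protocols [7, 14]. It also uses von Neumann's device of rotating a vector by many small projections [17].

Section 2 explains why the standard constructions fall short in each direction. Section 3 presents DepthSplit and its guarantees, and Section 4 gives the converse and the optimality theorem. The proofs are collected in Section 5, and Section 6 lists open questions.

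### 1.1 Notation

**Networks:** We write $\|\cdot\|$ for the Euclidean and spectral norms. The maps $y_+=\max(y,0)$ and $|y|$ act coordinatewise. A network of *depth* $T\ge1$ with activation $\sigma$ computes

$$h_0=x\in\mathbb R^d,\qquad y_t=W_th_{t-1}+b_t,\quad h_t=\sigma(y_t)\quad(1\le t\le T),\qquad F(x)=W_{T+1}h_T+b_{T+1}.\tag{1}$$

Its *size* $N$ counts all neurons, including inputs and outputs. Its norm product is $\Lambda=\prod_{t=1}^{T+1}\|W_t\|$, and the biases are unrestricted. We call it a *ReLU network* if $\sigma(y)=y_+$, and an *abs network* if $\sigma(y)=|y|$.

The MaxMin activation $(a,b)\mapsto(\max(a,b),\min(a,b))$ is an absolute value in one rotated coordinate. On bounded sets, MaxMin and abs networks therefore simulate each other with the same depth and norm product, and at most twice the size [1].

**Circuits:** Boolean circuits have fan-in at most two and are not required to be uniform. Their size counts inputs and gates. A network *represents* $f:\{0,1\}^d\to\{0,1\}$ if $|F(x)-f(x)|\le 1/3$ on the cube. We use the standard fact that a sum of $N$ products of $p$-bit numbers is computed by a circuit of size $\mathrm{poly}(Np)$ and depth $O(\log(Np))$, as are comparisons of such sums [28].

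**Growth rates:** We write $\mathrm{polylog}(N)$ for a quantity bounded by $c(\log 2N)^c$ with $c$ constant, and $\mathrm{qpoly}(N)=2^{\mathrm{polylog}(N)}$. Note that $\mathrm{polylog}(\mathrm{qpoly}(N))=\mathrm{polylog}(N)$.

## 2 Existing constructions and their costs

### 2.1 Layer-parallel iterations

A natural way to remove depth is to guess all the hidden layers and refine them simultaneously. Write $f_t(h)=(W_th+b_t)_+$. The Jacobi and Newton methods both take the form [10]

$$h_t^{(k+1)}=f_t(h_{t-1}^{(k)})+A_t^{(k)}\big(h_{t-1}^{(k+1)}-h_{t-1}^{(k)}\big),\qquad h_0^{(k)}=x.\tag{2}$$

Here $A^{(k)}_t=0$ for the Jacobi method, and $A_t^{(k)}=f_t'(h_{t-1}^{(k)})$ for Newton's method.

**Proposition 1.** *For every $T$, there is a ReLU network of depth $T$ and width one, with $\Lambda=1$, on which both methods behave as follows. On input $x=1$, started from zero hidden states, their output has error $1/2$ after every iteration $k<T$.*

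The proof is in Section 5.6.

### 2.2 Gate-by-gate simulation

In the other direction, one usually replaces each layer of a circuit by a small network acting on the wire values. Consider the layer $(a,b)\mapsto(a,a\oplus b)$. It sends a pair of points at distance $1$ to a pair at distance $\sqrt2$, so any network implementing it has Lipschitz constant at least $\sqrt 2$. Multiplying over $D$ copies gives a certificate of at least $2^{D/2}$, although the composition is the identity for even $D$. A simulation with bounded norm product must store the wire values in some other way.

## 3 A splitting framework for depth reduction

In this section $F$ is a ReLU network. If $\Lambda=0$, then $F$ is constant and there is nothing to prove. Otherwise, by positive homogeneity, we rescale the weights and biases so that $\|W_t\|=1$ for $t\le T$ and $\|W_{T+1}\|=\Lambda$.

### 3.1 A fixed-point view

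Stack the layers as $y=(y_1,\dots,y_T)$ and $h=(h_1,\dots,h_T)$. Equation (1) then splits into a linear condition and a separable one:

$$y=Uh+u(x),\qquad h=y_+.\tag{3}$$

Here $(Uh)_1=0$ and $(Uh)_t=W_th_{t-1}$ for $t\ge2$, while $u(x)=(W_1x+b_1,b_2,\dots,b_T)$.

Given $\rho\in(0,1)$, define

$$\theta=\frac{2\rho}{1+\rho^2},\qquad s=\frac{1+\rho^2}{1-\rho^2},\qquad B=\frac{U}{\theta}.$$

Since $B$ is nilpotent, $I-\rho B$ is invertible. We may therefore set

$$C=(I-\rho B)^{-1}(B-\rho I),\qquad c(x)=(1-\rho^2)(I-\rho B)^{-1}u(x).$$

Finally, let $z^\star(x)=y-\rho\theta h$, where $(y,h)$ solves (3). We verify in Section 5.1 that

$$z^\star(x)=\rho\,C\,|z^\star(x)|+c(x),\qquad h=s\,\big(z^\star(x)\big)_+.\tag{4}$$

The absolute value is the reflection associated with the separable condition. The Cayley transform $C$ is associated with the linear condition, and it moves information across many layers at once.

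### 3.2 The DepthSplit procedure

> **Algorithm 1 (DepthSplit).**
> **Given** a ReLU network of depth $T$ and a target depth $K\ge1$, set $\rho=e^{-K/T}$.
> **Initialize** $z^{(0)}=z^\star(0)$, which does not depend on the input.
> **For** $k=0,\dots,K-1$, set $z^{(k+1)}=\rho\,C\,|z^{(k)}|+c(x)$.
> **Output** $\widehat F(x)=s\,W_{T+1}\big(z^{(K)}_T\big)_++b_{T+1}$.

The matrix $C$ is fixed and $c$ is affine, so unrolling the algorithm gives a neural network.

### 3.3 Approximation guarantees

**Theorem 1.** *Let $F$ be a ReLU network of depth $T$, size $N$ and norm product $\Lambda$. For every $K\ge1$, the function $\widehat F$ is computed by a ReLU network of depth $K$ with at most $2N$ neurons per hidden layer, and*

$$\|\widehat F(x)-F(x)\|\le\Lambda\,\|x\|\,\Big(1+\frac TK\Big)^2\exp\Big(-\frac{K^2}{2T}\Big)\qquad\text{for all }x\in\mathbb R^d.\tag{5}$$

Section 5.1 contains the proof.

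**Depth needed for a given accuracy:** For error $\varepsilon\le\Lambda$ on the unit ball, it is enough to take

$$K=\Big\lceil\sqrt{2T\log(4T^2\Lambda/\varepsilon)}\Big\rceil .$$

This depth depends on neither the width nor the input dimension. It is $o(T)$ whenever $\Lambda/\varepsilon=e^{o(T)}$. In particular, any superpolynomial size separation between depth $T$ and a fixed fraction of $T$ requires $\Lambda/\varepsilon=e^{\Omega(T)}$.

**Finite precision:** The iteration is a contraction in a suitable norm, so it tolerates rounding.

**Corollary 1.** *Suppose that $f$ is represented by a ReLU network of depth $T$, size $N$ and norm product at most $\Lambda$, where $\Lambda\ge1$. Let $\ell=\log(2N\Lambda)$. Then $f$ has a circuit of size $\mathrm{poly}(N\ell)$ and depth $O\big(\sqrt{T\ell}\,\log(N\ell)\big)$.*

We prove this in Section 5.2.

## 4 Converse constructions and optimality

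### 4.1 From absolute values to ReLUs

The identity $|y|=y_++(-y)_+$ doubles the norm product at every layer. This cost can be traded for depth.

**Proposition 2.** *Let $G$ be an abs network of depth $K$, size $N$ and norm product $\Lambda$, and let $n\ge2$ be an integer. On any bounded set, $G$ agrees exactly with a ReLU network of depth $2nK$, size at most $4nN$ and norm product at most $\Lambda e^{3K/n}$.*

The construction is given in Section 5.3. In terms of the ReLU depth $T=2nK$, the loss is $\exp(6K^2/T)$. The same ratio $K^2/T$ governs the bound (5).

### 4.2 From circuits to networks

**Theorem 2.** *Suppose that $f:\{0,1\}^d\to\{0,1\}$ has a circuit of size $S$ and depth $D\ge1$. Let $\eta\in(0,1]$ and $L=\log(2S/\eta)$. Then $f$ is computed exactly on the cube, with norm product at most $1+\eta$ and size $2^{O(L^2)}$, by*

*(a) an abs network of depth $O(DL^2)$, and*

*(b) a ReLU network of depth $O(D^2L^4/\eta)$.*

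A network that computes a nonconstant $f$ exactly has $\Lambda\ge1$, so this norm product is nearly the smallest possible.

The proof, in Section 5.4, avoids the obstacle of Section 2.2 by never storing the wire values themselves. It stores a fingerprint in which any two different assignments to the wires are at almost the same distance. The main work is to update this fingerprint using few layers, each of norm at most one.

Together, the two directions give an unconditional characterization.

**Corollary 2.** *Let $(f_d)$ be a family of Boolean functions, and let $D=D(d)\ge1$. The following statements are equivalent, where all circuits and networks have size $\mathrm{qpoly}(d)$.*

*(a) The family has circuits of depth $D\cdot\mathrm{polylog}(d)$.*

*(b) It is represented by abs networks with $\Lambda\le2$ and depth $D\cdot\mathrm{polylog}(d)$.*

*(c) It is represented by ReLU networks with $\Lambda\le2$ and depth $D^2\cdot\mathrm{polylog}(d)$.*

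*The equivalence also holds with $\Lambda\le\mathrm{qpoly}(d)$ in place of $\Lambda\le2$.*

### 4.3 Optimality of the exponents

**Theorem 3.** *The following statements are equivalent.*

*(i) (Depth reduction beyond the square root.) There is $\alpha<1/2$ with the following property. Every Boolean function represented by a ReLU network of depth $T$, size $N$ and $\Lambda\le2$ is represented by a ReLU network of depth $T^\alpha\,\mathrm{polylog}(N)$ and some size $N'\le\mathrm{qpoly}(N)$, with weights and biases of magnitude at most $2^{N'}$.*

*(ii) (Subquadratic cost of ReLU.) There is $\beta<2$ with the following property. Every Boolean function represented by an abs network of depth $K$, size $N$ and $\Lambda\le2$ is represented by a ReLU network of depth $K^\beta\,\mathrm{polylog}(N)$, whose size and norm product are $\mathrm{qpoly}(N)$.*

*(iii) (All circuits can be parallelized.) For every $\delta>0$, every circuit of size $S$ and depth $D$ has an equivalent circuit of size $\mathrm{qpoly}(S)$ and depth $D^\delta\,\mathrm{polylog}(S)$. The constants may depend on $\delta$.*

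Corollary 2 and Theorem 3 are proved in Section 5.5.

Statement (iii) would give every polynomial-time computation on $d$ bits quasi-polynomial circuits of depth $O(d^\delta)$, for every $\delta>0$. For example, it would break the time-lock puzzles of Rivest, Shamir and Wagner [23] with quasi-polynomial hardware. Unless this happens, the exponent $1/2$ in Theorem 1 is optimal, and norm-constrained ReLU networks need essentially quadratic depth to match MaxMin networks.

## 5 Proofs

### 5.1 Proof of Theorem 1

**The fixed-point equation:** Let $y$ be a scalar, and put $h=y_+$ and $z=y-\rho\theta h$. We claim that

$$\theta h-\rho y=\rho|z|.$$

For $y<0$, both sides equal $-\rho y$. For $y\ge0$, we have $z=(1-\rho\theta)y\ge0$, and the claim is the identity $\theta-\rho=\rho(1-\rho\theta)$.

Solving these two linear relations for $y$ and $h$ gives

$$(1-\rho^2)\,y=z+\rho^2|z|,\qquad(1-\rho^2)\,\theta h=\rho\,(z+|z|).$$

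The second relation says that $h=s\,z_+$. Substituting both, coordinatewise, into $y=B(\theta h)+u(x)$ yields

$$(I-\rho B)z=\rho\,(B-\rho I)|z|+(1-\rho^2)u(x).$$

This proves (4).

**Contraction:** Define the weighted Euclidean norm

$$\|v\|_\theta^2=\sum_{t=1}^T\theta^{2(t-1)}\|v_t\|^2 .$$

Since $\|W_t\|\le1$ for $t\le T$, we have

$$\|Bv\|_\theta^2=\sum_{t=2}^T\theta^{2(t-2)}\|W_tv_{t-1}\|^2\le\|v\|_\theta^2 .$$

Expanding the squares, in which the cross terms cancel, gives

$$\|(I-\rho B)v\|_\theta^2-\|(B-\rho I)v\|_\theta^2=(1-\rho^2)\big(\|v\|_\theta^2-\|Bv\|_\theta^2\big)\ge0 .$$

The two factors of $C$ commute, so $C$ is nonexpansive in $\|\cdot\|_\theta$. The coordinatewise absolute value is nonexpansive in this norm as well. Hence $z\mapsto\rho C|z|+c(x)$ is a $\rho$-contraction, and

$$\|z^{(K)}-z^\star(x)\|_\theta\le\rho^K\,\|z^\star(0)-z^\star(x)\|_\theta .$$

Each $y_t$ is a $1$-Lipschitz function of $x$, and the map $y\mapsto y-\rho\theta y_+$ is $1$-Lipschitz. Therefore

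$$\|z^\star(0)-z^\star(x)\|_\theta\le(1-\theta^2)^{-1/2}\|x\|=s\|x\| .$$

**The error bound:** Reading off block $T$ and using $h_T=s\,(z_T^\star(x))_+$, we obtain

$$\|\widehat F(x)-F(x)\|\le\Lambda\,s^2\,\theta^{-T}\rho^K\,\|x\| .$$

For $\rho=e^{-K/T}$, we have

$$\theta^{-T}=\cosh(K/T)^T\le e^{K^2/2T},\qquad \rho^K=e^{-K^2/T},\qquad s\le\frac1{1-\rho}\le1+\frac TK .\tag{6}$$

These estimates give (5).

**The network:** The iterate $z^{(1)}$ is affine in $x$. Let hidden layer $k$ consist of the units $(\pm z^{(k)})_+$ and $(\pm x)_+$, of which there are at most $2N$. Then $z^{(k+1)}$ and $x$ are affine functions of layer $k$, and $\widehat F(x)$ is an affine function of layer $K$. ∎

### 5.2 Proof of Corollary 1

Take $K=\lceil(2T\log(48\Lambda T^2\sqrt d))^{1/2}\rceil$. By (5), we have $|\widehat F-F|\le1/12$ on the cube. Since $T,d\le N$, the estimates (6) give $\theta^{-T}=2^{O(\ell)}$ and $s\le1/(1-\rho)\le2T$.

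We first rewrite the iteration so that all its numbers are bounded. Let $\Gamma$ multiply block $t$ by $\theta^{t-1}$, and set

$$\zeta=\Gamma z^\star(0),\qquad v^{(k)}=\Gamma z^{(k)}-\zeta,\qquad\widetilde C=\Gamma C\Gamma^{-1},\qquad Px=\Gamma\big(c(x)-c(0)\big).$$

Then $\|\widetilde C\|\le1$, and the Neumann series gives $\|P\|\le(1-\rho^2)/(1-\rho)\le2$. Starting from $v^{(0)}=0$, Algorithm 1 becomes

$$v^{(k+1)}=\rho\,\widetilde C\big(|\zeta+v^{(k)}|-|\zeta|\big)+Px,$$

$$\widehat F(x)=F(0)+s\,\theta^{1-T}\,W_{T+1}\big((\zeta_T+v_T^{(K)})_+-(\zeta_T)_+\big).$$

Suppose that each update is computed with an error of norm at most $\xi\le1$. The update is a $\rho$-contraction, so the errors accumulate in a geometric series, as in [20]. The computed iterates thus stay within $\xi/(1-\rho)\le2T\xi$ of the exact ones. Both sequences have norm at most

$$\frac{2\sqrt d+1}{1-\rho}\le R:=6N^2 .$$

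For arguments of this size, clipping each coordinate of $\zeta$ to $[-R,R]$ changes neither the update nor the output formula. Also, $|F(0)|\le4/3$ because $F$ represents $f$.

All coefficients and intermediate values now have magnitude $2^{O(\ell)}$. Fixed-point arithmetic with $O(\ell)$ bits therefore computes $\widehat F(x)$ with error below $1/12$. The total distance from $f(x)$ is less than $1/2$, so a comparison with $1/2$ recovers $f(x)$. Each of the $K$ updates, and the output step, takes size $\mathrm{poly}(N\ell)$ and depth $O(\log(N\ell))$. ∎

### 5.3 Proof of Proposition 2

We replace each neuron by a computation in the plane. Let $\phi=\pi/(2n)$. For $0\le j\le n$, let $p_j$ and $p_j'$ be the unit vectors at angles $j\phi$ and $\pi-j\phi$. Embed the input $y$ of the neuron as $(y,0)$. This point is $|y|\,p_0$ if $y\ge0$, and $|y|\,p_0'$ otherwise.

For $j=1,\dots,n$, apply two Euclidean projections:

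1. Project onto the half-plane of angles $[j\phi,\,j\phi+\pi]$. This fixes $p_{j-1}'$ and sends $p_{j-1}$ to $(\cos\phi)\,p_j$.
2. Project onto the half-plane of angles $[-j\phi,\,\pi-j\phi]$. This fixes $p_j$ and sends $p_{j-1}'$ to $(\cos\phi)\,p_j'$.

These projections are positively homogeneous, and $p_n=p_n'=(0,1)$. For either sign of $y$, the final second coordinate is therefore $(\cos\phi)^n|y|$. We multiply it by $(\cos\phi)^{-n}$. Since $\phi\le\pi/4$, this factor is at most $e^{n\phi^2}\le e^{3/n}$.

In rotated coordinates, projection onto a half-plane is the map $(a,b)\mapsto(a_+,b)$. On a bounded set, $b=(b+R)_+-R$ for large $R$. Each projection is thus one ReLU layer of width two, placed between affine isometries.

Apply this replacement to all the neurons of a layer in parallel, and merge adjacent affine maps. Each abs layer becomes $2n$ ReLU layers of twice the width, and the norm product grows by a factor of at most $e^{3/n}$ per abs layer. ∎

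### 5.4 Proof of Theorem 2

We first describe four operations that abs networks perform with weights of norm at most one. We then combine them into a procedure that recovers a $2\times2$ matrix from its bilinear form. Repeated use of this procedure simulates the circuit.

#### 5.4.1 Registers and elementary operations

A *register* is a function $g$ from $\{0,1\}^d$ to a finite alphabet. A *state* is a finite list $\mathcal S=((g_i,w_i))_i$ of registers with weights $w_i>0$. Its encoding is

$$E_{\mathcal S}(x)=\bigoplus_i\sqrt{w_i}\;e_{g_i(x)},$$

where $e_a$ is the standard basis vector of the letter $a$.

We write $\mathcal S\Rightarrow_k\mathcal S'$ if some abs network with $k$ hidden layers, all of whose weight matrices have norm at most one, maps $E_{\mathcal S}(x)$ to $E_{\mathcal S'}(x)$ for every $x$. The case $k=0$ means a single linear map of norm at most one.

Such transformations compose, and their depths add. They can also be applied in parallel to disjoint parts of a state, using block-diagonal matrices. Idle registers pass unchanged through an abs layer, because their encodings are nonnegative.

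Fix a prime $q\ge7$.

**Lemma 1.** *The following transformations are possible.*

*(a) (Bookkeeping, depth 0.) A register can be split into copies whose weights add up to its weight, and copies can be merged with their weights added. A register can also be discarded, lowered in weight, or relabeled by an injective map.*

*(b) (Evaluation.) For any map $\psi$ between alphabets, $(g,w)\Rightarrow_1(\psi\circ g,\,w)$.*

*(c) (Join.) For registers $\tau,a,b$,*

$$\big((\tau,a),w\big),\ \big((\tau,b),w\big)\ \Rightarrow_1\ \big((\tau,a,b),w\big),\ (\tau,w).$$

*(d) (Reconstruction.) If $g$ takes values in $\mathbb F_q^k$, then*

$$\big(\langle\lambda,g\rangle,\ wq^{-k}\big)_{\lambda\in\mathbb F_q^k}\ \Rightarrow_0\ \big(g,\ (1-1/q)\,w\big).$$

*The hidden layers in (b) and (c) have width polynomial in the alphabet sizes.*

*Proof.* (a) Splitting is the isometry $e_a\mapsto\bigoplus_i\sqrt{w_i/w}\,e_a$, and merging is its transpose. The other operations are a coordinate projection, a scaling and a coordinate embedding.

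The remaining constructions are positively homogeneous, so we take $w=1$. For an alphabet $\mathcal A$, choose vectors $\chi_a\in\{\pm1\}^H$, for $a\in\mathcal A$, that are orthogonal to each other and to the all-ones vector $\mathbf 1$. Nonconstant columns of a Sylvester–Hadamard matrix will do, with $|\mathcal A|<H\le2|\mathcal A|$.

(b) The linear map $e_a\mapsto e_{\psi(a)}\otimes\chi_a/\sqrt H$ is an isometry. Taking absolute values gives $e_{\psi(a)}\otimes\mathbf 1/\sqrt H$. The map $I\otimes\mathbf 1^{\mathsf T}/\sqrt H$ has norm one and sends this vector to $e_{\psi(a)}$.

(c) Take a common alphabet for $a$ and $b$. Map the basis vectors of the first and second registers, respectively, by

$$e_{(\tau,a)}\mapsto e_\tau\otimes\chi_a\otimes\mathbf 1/H,\qquad e_{(\tau,b)}\mapsto e_\tau\otimes\mathbf 1\otimes\chi_b/H .$$

All these images are orthonormal, so this defines an isometry on the direct sum. Any two signs satisfy $|\chi+\chi'|=\chi\chi'+1$. Taking absolute values of the image of the encoded state therefore gives

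$$e_\tau\otimes\chi_a\otimes\chi_b/H\;+\;e_\tau\otimes\mathbf 1\otimes\mathbf 1/H .$$

As the letters vary, the vectors of these two types form an orthonormal family. A map of norm one sends them to $e_{(\tau,a,b)}$ and $e_\tau$, respectively.

(d) For $a\in\mathbb F_q^k$, let $\varphi_a=q^{-k/2}\bigoplus_\lambda e_{\langle\lambda,a\rangle}$. These are unit vectors, and $\langle\varphi_a,\varphi_{a'}\rangle=1/q$ for $a\ne a'$. Their Gram matrix is

$$(1-1/q)\,I+\mathbf 1\mathbf 1^{\mathsf T}/q\ \succeq\ (1-1/q)\,I .$$

Hence $\varphi_a\mapsto\sqrt{1-1/q}\;e_a$ extends to a linear map of norm at most one. ∎

A join puts only half of its input weight on the combined register. The other half remains on $\tau$, and the next lemma reuses it.

#### 5.4.2 Recovering a matrix from its bilinear form

Let $r=\lceil\log_2q\rceil$.

**Lemma 2.** *Let $M$ be a register with values in $\mathbb F_q^{2\times2}$, and let*

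$$\mathcal B(w)=\big(u^{\mathsf T}Mv,\ wq^{-4}\big)_{u,v\in\mathbb F_q^2}.$$

*Then $\mathcal B(w)\Rightarrow_{r+1}\big(M,\,(1-6/q)\,w\big)$, by a network of width $q^{O(1)}$.*

*Proof.* Put $\gamma=(1-1/q)/2$. One round consists of four steps, of total depth one.

1. Split $\mathcal B(w)$ into two copies of $\mathcal B(w/2)$.
2. In the first copy, fix $u$ and reconstruct over $v$, obtaining $(u^{\mathsf T}M,\ \gamma wq^{-2})$. In the second, fix $v$ and reconstruct over $u$, obtaining $(Mv,\ \gamma wq^{-2})$.
3. Split each register into $q^2$ copies. Every pair $(u,v)$ now has its own copies of $u^{\mathsf T}M$ and $Mv$, each of weight $\gamma wq^{-4}$. Both determine $\tau=u^{\mathsf T}Mv$, so we may relabel them as $(\tau,u^{\mathsf T}M)$ and $(\tau,Mv)$.
4. Join these two registers. Set aside $(\tau,u^{\mathsf T}M,Mv)$, which has weight $\gamma wq^{-4}$. The remaining registers $\tau$ form the state $\mathcal B(\gamma w)$.

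Run $r$ rounds, each on the state left by the preceding one, and merge the registers that were set aside. For each $(u,v)$, this gives the register $(\tau,u^{\mathsf T}M,Mv)$ with weight $w'q^{-4}$, where

$$\frac{w'}{w}=\sum_{j=1}^r\gamma^j\ \ge\ \sum_{j=1}^r2^{-j}\Big(1-\frac jq\Big)\ \ge\ 1-2^{-r}-\frac2q\ \ge\ 1-\frac3q .$$

Next, split each of these registers evenly over $u',v'\in\mathbb F_q^2$, and evaluate

$$u^{\mathsf T}Mv'+u'^{\mathsf T}Mv=\langle Z,M\rangle,\qquad\text{where } Z=[\,u\ \ u'\,]\,[\,v'\ \ v\,]^{\mathsf T}.$$

This takes one more layer. Discard the registers for which $[\,u\ \ u'\,]$ is singular.

There are $(q^2-1)(q^2-q)$ invertible choices of $[\,u\ \ u'\,]$. For each of them, every $Z\in\mathbb F_q^{2\times2}$ arises from exactly one pair $(v',v)$. After merging, each register $\langle Z,M\rangle$ therefore has weight $w'(1-q^{-2})(1-q^{-1})\,q^{-4}$. Reconstruction with $k=4$ yields $M$ with weight

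$$w'(1-q^{-2})(1-q^{-1})^2\ \ge\ (1-6/q)\,w .$$

We lower the weight to this last value. All alphabets and register counts are $q^{O(1)}$. ∎

#### 5.4.3 Operations on fingerprints

Let $g$ be a tensor-valued register of order $m$, with entries $g_i\in\mathbb F_q$ indexed by $i\in\{0,1\}^m$. For a *seed* $u=(u_1,\dots,u_m)\in(\mathbb F_q^2)^m$, write

$$g[u]=\sum_{i\in\{0,1\}^m}g_i\prod_{j=1}^mu_{j,i_j}.$$

The *fingerprint* of $g$ with weight $w$ is the state $\Phi(g,w)=\big(g[u],\,wq^{-2m}\big)_u$. For $m=0$, it is the single register $(g,w)$. Put $\omega=1-6/q$.

**Lemma 3.** *The following transformations are possible with width $q^{O(m)}$, where $m\ge1$.*

*(a) If $g'$ is obtained from $g$ by setting two binary indices equal and summing over them, then $\Phi(g,w)\Rightarrow_{O(r)}\Phi(g',\omega w)$.*

*(b) If $g'_i=\sum_{j,k}A_{ijk}\,g_jg_k$ for fixed coefficients $A_{ijk}\in\mathbb F_q$, with $i,j,k\in\{0,1\}^m$, then $\Phi(g,w)\Rightarrow_{O(mr)}\Phi(g',\omega^{3m}w)$.*

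*Proof.* (a) Fix the other $m-2$ components of the seed. As a function of the remaining two components, $g[u]$ is a bilinear form, with some matrix $M$. Apply Lemma 2, and then evaluate $\operatorname{tr}M$. The result is the value of $g'$ at the fixed components. We do this for all their values in parallel.

(b) We first obtain the values of $g$ at two independent seeds in a single register. For $0\le j\le m$, let $\mathcal P_j(w)$ consist of the registers

$$\big(g[u_1,\dots,u_j,v_{j+1},\dots,v_m],\ \ g[u_1',\dots,u_j',v_{j+1},\dots,v_m]\big),$$

with total weight $w$ spread evenly over all values of the displayed components. The state $\mathcal P_0(w)$ is a relabeling of $\Phi(g,w)$.

Now let $j<m$, and fix all components in $\mathcal P_j(w)$ except $v_{j+1}$. The register has the form $Mv_{j+1}$ for a $2\times2$ matrix-valued register $M$. Proceed as follows.

1. Split evenly over $\lambda\in\mathbb F_q^2$, and evaluate $\lambda^{\mathsf T}Mv_{j+1}$.
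2. Apply Lemma 2 to obtain $M$.
3. Split evenly over $u_{j+1},u'_{j+1}\in\mathbb F_q^2$. Evaluate the pair consisting of the first entry of $Mu_{j+1}$ and the second entry of $Mu'_{j+1}$.

This shows that $\mathcal P_j(w)\Rightarrow_{r+3}\mathcal P_{j+1}(\omega w)$.

After $m$ such steps, we hold the pairs $(g[u],g[u'])$ with total weight $\omega^mw$. Regard $A$ as a tensor of order $3m$. Split evenly over its seeds $v$, and evaluate $A[v]\,g[u]\,g[u']$, in which $A[v]$ is a known constant. The resulting state is $\Phi(A\otimes g\otimes g,\ \omega^mw)$.

Summing over the indices $j$ and $k$ amounts to $2m$ applications of part (a), which give $\Phi(g',\omega^{3m}w)$. No tensor of order greater than $5m$ occurs, so the width is $q^{O(m)}$. ∎

#### 5.4.4 Completing the proof

Let $m=\lceil\log_2(S+1)\rceil$. By Bertrand's postulate, there is a prime $q$ with $48mD/\eta\le q=O(mD/\eta)$.

Assign a distinct index in $\{0,1\}^m$ to each input, to each gate, and to the constant $1$. Let $g^{(t)}(x)$ contain this constant, the inputs, and the values of all gates of depth at most $t$, with zeros elsewhere. A function of two bits is a polynomial of degree at most two over $\mathbb F_q$, and the constant entry lets us make it homogeneous. Thus $g^{(t+1)}$ is obtained from $g^{(t)}$ by a map of the form in Lemma 3(b).

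**Input:** The affine isometry $x_i\mapsto(1-x_i,\,x_i)/\sqrt2$ creates the registers $(x_i,1/2)$. Split each of them evenly over the seeds $u$.

For a fixed seed, $g^{(0)}[u]$ is an affine function of the $x_i$ over $\mathbb F_q$. Evaluate its terms, and add them along a binary tree. Each addition is a join with a constant $\tau$, followed by an evaluation. It turns two registers of equal weight into one of that same weight. We obtain $\Phi(g^{(0)},1/2)$ in depth $O(m)$.

**Layers:** Applying Lemma 3(b) $D$ times gives $\Phi(g^{(D)},\ \omega^{3mD}/2)$.

**Output:** Let $o$ be the fixed tensor that indicates the index of the output gate. Splitting and evaluating gives the fingerprint of $o\otimes g^{(D)}$. Then $m$ applications of Lemma 3(a) leave the single register $(f,w)$, where

$$2w=\omega^{3mD+m}\ \ge\ 1-\frac{24mD}{q}\ \ge\ 1-\frac\eta2 .$$

If $z$ is the encoding of this register, then $f(x)=\tfrac12+(z_1-z_0)/(2\sqrt w)$. This last map has norm

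$$(2w)^{-1/2}\le(1-\eta/2)^{-1/2}\le1+\eta/2,$$

and all the earlier matrices have norm at most one. The depth is $O(Dmr)=O(DL^2)$, and the width is $q^{O(m)}=2^{O(L^2)}$. This proves part (a).

For part (b), let $K$ be the depth of this network, and apply Proposition 2 with $n=\lceil12K/\eta\rceil$. The new depth is $O(K^2/\eta)$, and the size remains $2^{O(L^2)}$. The norm product is at most $(1+\eta/2)\,e^{\eta/4}\le1+\eta$. ∎

### 5.5 Proofs of Corollary 2 and Theorem 3

We use four conversions. Depths are stated up to factors polylogarithmic in the size, and each conversion increases the size at most quasi-polynomially.

- **(C1)** A circuit of depth $D$ gives an abs network of depth $D$ and a ReLU network of depth $D^2$, both with $\Lambda\le2$. This is Theorem 2 with $\eta=1$.
- **(C2)** A ReLU network of depth $T$ with quasi-polynomial norm product gives a circuit of depth $\sqrt T$. This is Corollary 1.
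- **(C3)** An abs network of depth $K$ with quasi-polynomial norm product gives a circuit of depth $K$. Apply Proposition 2 with $n=2K$, and then (C2).
- **(C4)** A ReLU network of depth $K$ and size $N'$, with parameters of magnitude at most $2^{N'}$, gives a circuit of depth $K$. Indeed, all neuron values and error amplification factors on the cube are $2^{O(N'^2)}$. Fixed-point arithmetic with $O(N'^2)$ bits therefore suffices, and each layer costs depth $O(\log N')$.

In Corollary 2, conversion (C1) shows that (a) implies (b) and (c). Conversions (C3) and (C2) give the reverse implications, also for quasi-polynomial norm products.

For Theorem 3, note first that if the conclusion of (iii) holds for one exponent $\delta_0\in(0,1)$, then applying it $j$ times gives the exponent $\delta_0^j$. It then holds for every $\delta>0$. We may also assume that $\alpha$ and $\beta$ are positive.

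*(i) implies (iii).* Starting from a circuit of depth $D$, apply (C1), then (i), then (C4). The resulting circuit has depth $D^{2\alpha}$, and $2\alpha<1$.

*(ii) implies (iii).* Apply (C1), then (ii), then (C2). The resulting circuit has depth $D^{\beta/2}$, and $\beta/2<1$.

*(iii) implies (i).* Apply (C2), and then (iii) with $\delta=1/2$, to obtain a circuit of depth $T^{1/4}$. Simulate it gate by gate. Each gate is a sum of at most four units of the form $(\pm a\pm b+c)_+$, and values are copied forward by $a=a_+$. This gives a ReLU network of the same depth, with polynomially larger size and bounded parameters. Hence (i) holds with $\alpha=1/4$.

*(iii) implies (ii).* Apply (C3), then (iii) with $\delta=1/2$, then (C1). The result is a ReLU network of depth $K$ with $\Lambda\le2$. Hence (ii) holds with $\beta=1$. ∎

### 5.6 Proof of Proposition 1

Take $f_t(h)=(h-\tfrac1{2T})_+$ and $F(x)=h_T$, so that $F(1)=1/2$. We claim that $h_t^{(k)}=0$ whenever $t>k$. This holds for $k=0$. If it holds for $k$ and $t>k+1$, then $h_{t-1}^{(k)}=0$. Both $f_t$ and $f_t'$ vanish at zero, so (2) gives $h_t^{(k+1)}=0$. The output is therefore zero for all $k<T$. ∎

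## 6 Discussion

A ReLU network of depth $T$ with a moderate norm product performs only about $\sqrt T$ steps of sequential computation, and at quasi-polynomial size it can perform any computation of about that depth. Absolute-value and MaxMin networks lose only logarithmic factors in depth under the same constraint. The advantage of sorting activations observed by Anil et al. [1] thus amounts to a quadratic saving in depth.

The results have two limitations. First, the optimality of the exponents is conditional. By Theorem 3, removing the condition for Boolean functions is equivalent to proving a lower bound on circuit depth. Second, the networks of Theorem 2 have quasi-polynomial size, because a fingerprint uses an independent seed component for each of $\log S$ indices. A polynomial-size construction of the same depth would allow the assumption to be stated for polynomial-size circuits.

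It would also be useful to know whether the factor of about $T$ in width incurred by Theorem 1 can be reduced. Finally, our results concern only what networks can represent. Whether the quadratic gap between the two activations also appears in trained networks remains open.
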